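# Quadratic interpolation modulo a subspace for nonsmooth functionals with decaying jumps, and its application to oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=f_0+h$ on Euclidean $\mathbb R^n$, where $f_0$ has an $L$-Lipschitz gradient and $h$ is convex. Suppose that on every line the variation of the slope of $h$, after deleting its $k$ largest jumps, is at most $\delta_k$. We prove that all subgradients of $h$ lie within $15\sqrt{k+1}\,\delta_k$ of one affine subspace of dimension at most $14(k+1)$. For convex $f$ with a minimizer within distance $R$, the dimension-free deterministic oracle complexity of unconstrained minimization is then, up to logarithmic factors,
$$\sqrt{LR^2/\varepsilon}+\min_{k\ge0}\,(k+1)\big(1+\delta_k^2R^2/\varepsilon^2\big).$$
For $p$-summable jumps the second term has order $\varepsilon^{-\min\{2,\,p/(1-p)\}}$. We also give an upper bound for constrained quasiconvex problems. On the cube with the maximum norm, for Lipschitz $f$ with $L=0$ and $2/3<p<1$, the optimal exponent is $p/(1-p)$.

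## 1. Introduction

Rate estimates for first-order methods usually rest on an inequality comparing the objective with its linearization. Stonyakin [1] studied functionals that have countably many kinks on a segment, with jumps of total size $\delta$ and an $L$-Lipschitz gradient between the kinks. For them he obtained the interpolation inequality
$$|f(y)-f(x)-\langle s,y-x\rangle|\le \frac L2\|y-x\|^2+\delta\|y-x\|,\tag{1}$$
where $s$ is a suitable subgradient at $x$. He applied it to a mirror descent method with $O(\varepsilon^{-2})$ iterations, and suggested that isolated singularities need not spoil convergence rates.

Inequality (1) holds for every convex $\delta/2$-Lipschitz functional, so it cannot lead below $\varepsilon^{-2}$ [2]. It retains only the total size of the jumps, whereas in the main example of [1] they decay geometrically. We ask how much the decay of the jumps along lines helps in high dimension.

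For convex problems, (1) gives $O(\sqrt{LR^2/\varepsilon}+\delta^2R^2/\varepsilon^2)$ oracle calls [3]. Finer estimates have been obtained under multidimensional assumptions:

- Zhang and Sra [4] and Lin and Zhang [5] assume finitely many smooth regions, and their bounds grow with the number of regions.
- Diakonikolas and Guzmán [6] bound the variation of subgradients on small balls.
- Gladin [7] obtains dimension-free bounds when the subgradients lie within $O(\varepsilon/R)$ of a low-dimensional subspace.

Our assumption on the nonsmooth part concerns only its restrictions to lines, and it allows infinitely many kinks on each line.

The main result (Theorem 1) is that this assumption forces a global structure. Outside one subspace of dimension $O(k)$, inequality (1) holds with $\delta$ replaced by $15\sqrt{k+1}\,\delta_k$, where $\delta_k$ bounds what remains on a line after the $k$ largest jumps are deleted. The factor $\sqrt{k+1}$ has the right order.

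As an application we determine the Euclidean oracle complexity of convex problems for every sequence $(\delta_k)$, up to logarithms (Theorems 3 and 5). We also treat constrained quasiconvex problems (Theorem 2) and the cube (Theorem 4). For convex $\delta$-Lipschitz objectives with $L=0$ and $p$-summable jumps, put $D=\delta R/\varepsilon$. The complexity, up to logarithms, is as follows (Corollary 2).

| Geometry | Range | Oracle calls |
|---|---|---|
| Euclidean | $0<p\le 2/3$ | $D^{p/(1-p)}$ |
| Euclidean | $2/3\le p\le1$ | $D^2$ |
| Cube, maximum norm | $2/3<p<1$ | $D^{p/(1-p)}$ |

For general Lipschitz convex functionals on the cube there is no dimension-free bound at all [2].

Throughout, functionals are defined on all of $\mathbb R^n$, $\|\cdot\|_*$ is the dual norm, and $\partial$ is the Clarke subdifferential. The oracle returns the value and one subgradient of the whole functional, not of its summands. The parameters of the class are known, and only oracle calls are counted. Constants in $O(\cdot)$ are absolute unless stated otherwise.

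## 2. On an analogue of quadratic interpolation for functionals with decaying jumps

The second derivative of a convex function $\varphi:\mathbb R\to\mathbb R$ is a nonnegative measure whose atoms are the jumps of $\varphi'$. Put
$$\tau_k(\varphi)=\min\{\varphi''(\mathbb R\setminus A):\ |A|\le k\}.$$

**Definition 1.** Let $\boldsymbol\delta=(\delta_k)_{k\ge0}$ with $\infty>\delta_0\ge\delta_1\ge\dots\ge0$. A convex functional $h$ has *jump profile* $\boldsymbol\delta$ if
$$\tau_k\big(t\mapsto h(a+tb)\big)\le\delta_k\qquad\text{for all } k\ge0,\ a\in\mathbb R^n,\ \|b\|\le1.$$
We write $f\in C_{L,\boldsymbol\delta}$ if $f=f_0+h$, where $h$ is such a functional and $f_0$ has an $L$-Lipschitz gradient. The functional $f_0$ need not be convex.

For $0<p\le1$, we say that $h$ has *$p$-summable jumps with constant $\delta$* if on each such line $\varphi''$ consists of atoms $c_1\ge c_2\ge\dots$ with $\sum c_j^p\le\delta^p$. Then $\sum_{j>k}c_j\le c_{k+1}^{1-p}\delta^p$ and $c_{k+1}\le\delta(k+1)^{-1/p}$, so we may take
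$$\delta_k=\delta\,(k+1)^{1-1/p}.\tag{2}$$

**Example 1.** The function in [1, Example 1], extended affinely, has profile $\delta_k=2^{-k}\delta$. A sum $\sum_i|\langle a_i,x\rangle-b_i|$ has profile $\delta_k=2\sum_{i>k}\|a_i\|_*$.

**Example 2.** In the Euclidean norm let
$$h(x)=\max\{c,\ G\xi_1x_1,\dots,G\xi_nx_n\},\qquad \xi_i=\pm1.$$
Along a line with $\|b\|\le1$, the slopes form an increasing sequence drawn from $0$ and the numbers $G\xi_ib_i$. At most $k$ of them exceed $G/\sqrt{k+1}$ in absolute value. These stand at the two ends of the sequence, so at most $k$ jumps involve them. Hence we may take $\delta_k=2G/\sqrt{k+1}$ for $k<n$, and $\delta_k=0$ for $k\ge n$.

**Remark 1.** In dimension one, a function of the class in [1] whose jumps are all upward has the form $f_0+h$. In higher dimension we assume this form. In [1] a jump is measured by the diameter of the subdifferential, which is at least the jump of the slope. Our upper bounds therefore apply to that measure too. Our lower bounds refer to Definition 1.

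Let $K$ be the closed convex hull of all subgradients of $h$. Its support function is the recession function
$$H(u)=\lim_{\lambda\to\infty}h(\lambda u)/\lambda.$$
The total variation of the slope along a line with direction $b$ is $H(b)+H(-b)$. Thus $K$ is compact and $\|v\|_*\le\delta_0$ for $v\in K-K$. Since $\partial f=\nabla f_0+\partial h$, inequality (1) holds with $\delta=\delta_0$ for every $s\in\partial f(x)$.

We use the following form of the Borsuk–Ulam theorem [8]: if a nontrivial finite group acts freely on spheres $S^a$ and $S^b$ with $a>b$, there is no continuous equivariant map $S^a\to S^b$. The idea of finding nearly round planar sections topologically is due to Gromov (see [9]).

**Lemma 1.** *Let the norm be arbitrary, let $h$ have jump profile $\boldsymbol\delta$, and put $q=7(k+1)$. Let $U$ be a continuous map from the unit sphere of $\mathbb C^q$ to $\mathbb C^n$ with*
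$$U(e^{i\theta}z)=e^{i\theta}U(z),\qquad \|\operatorname{Re}U(z)\|\le1.$$
*Then there is a point $z$ such that*
$$\langle v,\operatorname{Re}U(e^{i\theta}z)\rangle\le2\delta_k\qquad\text{for all }\theta\text{ and all }v\in K-K.$$

*Proof.* First, $H$ also has jump profile $\boldsymbol\delta$. For $\|b\|\le1$, the functions $\varphi_\lambda(t)=h(\lambda a+\lambda tb)/\lambda$ satisfy $\tau_k(\varphi_\lambda)\le\delta_k$. They converge locally uniformly to $H(a+tb)$, so their second derivatives converge as distributions. Pass to a subsequence along which the $k$ deleted points converge in $[-\infty,\infty]$. Testing against smooth compactly supported functions $0\le\chi\le1$ that vanish near the limit points proves the claim.

Now put
$$\psi_z(\theta)=H\big(\operatorname{Re}U(e^{i\theta}z)\big),\qquad F_j(z)=\int_0^{2\pi}\psi_z(\theta)e^{-ij\theta}\,d\theta,\qquad 1\le j\le q-1.$$
Then $F_j(e^{i\theta}z)=e^{ij\theta}F_j(z)$. If $F=(F_j)$ had no zero, $F/|F|$ would map $S^{2q-1}$ to $S^{2q-3}$ equivariantly for the roots of unity of any prime order at least $q$. Both actions are free, so this is impossible. Fix $z$ with $F(z)=0$, and write $\psi=\psi_z$.

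We must show that
$$W:=\max_\theta\big(\psi(\theta)+\psi(\theta+\pi)\big)\le2\delta_k.$$
After rotating $z$, the maximum is attained at $\theta=\pi/2$. Write $\operatorname{Re}U(e^{i\theta}z)=a\cos\theta+b\sin\theta$, so that $\|b\|\le1$.

The function $\psi$ is the support function of a planar convex set. Hence $\nu=\psi+\psi''$ is a nonnegative measure on the circle, of mass $\int\psi\le\pi W$. Its Fourier coefficients of orders $1\le|j|<q$ vanish. The Fejér kernel
$$\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)e^{ij(\theta-\theta_0)}$$
is nonnegative and equals $q$ at $\theta_0$. Integrating it against $\nu$ gives $\nu(\{\theta_0\})\le\pi W/q$ for every $\theta_0$.

Finally, let $\varphi(t)=H(a+tb)$. For $|\theta|<\pi/2$ we have $\varphi(\tan\theta)=\psi(\theta)/\cos\theta$, so
$$\varphi'(\tan\theta)=\psi'(\theta)\cos\theta+\psi(\theta)\sin\theta.$$
Every jump of $\varphi'$ is therefore at most $\pi W/q$. On the other hand, $\varphi''(\mathbb R)=H(b)+H(-b)=W$. Consequently
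$$W\le\delta_k+k\pi W/q\le\delta_k+W/2.\qquad\square$$

**Theorem 1.** *Let the norm be Euclidean, $f=f_0+h\in C_{L,\boldsymbol\delta}$ and $k\ge0$. Put $w_k=15\sqrt{k+1}\,\delta_k$. There is a subspace $V$ such that*
$$\dim V\le14(k+1),\qquad \operatorname{dist}(v,V)\le w_k\quad\text{for all }v\in K-K.\tag{3}$$
*For all $x,y$ and $s\in\partial f(x)$,*
$$|f(y)-f(x)-\langle s,y-x\rangle|\le\frac L2\|y-x\|^2+w_k\|y-x\|+\delta_0\|P_V(y-x)\|,\tag{4}$$
*where $P_V$ is the orthogonal projection onto $V$.*

*Proof.* Let $q=7(k+1)$. If the span of $K-K$ has dimension less than $2q$, take it as $V$.

Otherwise choose $v_1,\dots,v_{2q}\in K-K$ spanning a parallelepiped of maximal volume. Let $\gamma_i$ be the distance from $v_i$ to the span of the others. Number the vectors so that $\gamma=\gamma_1$ is the least of these distances, and put $V=\operatorname{span}(v_2,\dots,v_{2q})$. By maximality, $\operatorname{dist}(v,V)\le\gamma$ for all $v\in K-K$.

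Let $A$ have rows $v_i$. Then
$$\operatorname{tr}(AA^T)^{-1}=\sum_i\gamma_i^{-2}\le2q/\gamma^2.$$
Hence at least $q$ singular values of $A$ are at least $\gamma/\sqrt2$. Let $e_1,\dots,e_q$ be corresponding orthonormal right singular vectors, and apply Lemma 1 to $U(z)=\sum z_je_j$. One of the vectors $\operatorname{Re}U(z)$, $\operatorname{Re}U(iz)$ has norm at least $1/\sqrt2$. For this vector $u$,
$$\gamma/2\le\|Au\|\le2\delta_k\sqrt{2q}.$$
Thus $\gamma\le4\sqrt{14(k+1)}\,\delta_k\le w_k$, which proves (3).

For $v\in\partial h(x)$ and $v'\in\partial h(y)$, convexity gives
$$0\le h(y)-h(x)-\langle v,y-x\rangle\le\langle v'-v,y-x\rangle.$$
Split $v'-v$ along $V$ and $V^\perp$, and add the usual quadratic estimate for $f_0$. This gives (4). $\square$

The factor $\sqrt{k+1}$ cannot be improved in order. In Example 2 we have $\sqrt{k+1}\,\delta_k\le2G$, while for large $n$ the set $K-K$ is not within $G/2$ of any subspace of dimension $14(k+1)$.

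In an arbitrary norm, Lemma 1 has the following consequence.

**Corollary 1.** *Let $h$ have jump profile $\boldsymbol\delta$, let $q=7(k+1)$, and let $v_1,\dots,v_q\in K-K$. If $\|\sum c_jv_j\|_*\ge\gamma\sum|c_j|$ for all $c\in\mathbb R^q$, then $\gamma\le4\delta_k$.*

*Proof.* By duality, the image of the unit ball under $Tx=(\langle v_j,x\rangle)_j$ contains $\gamma[-1,1]^q$. Choose preimages of the vertices in the unit ball and interpolate them multilinearly. We obtain a continuous map $x(\cdot)$ from $[-1,1]^q$ into the unit ball with $Tx(y)=\gamma y$. Put $\hat z=z/\max_j|z_j|$ and
$$U(z)=\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\,x\big(\operatorname{Re}(e^{i\theta}\hat z)\big)\,d\theta.$$
This map satisfies the assumptions of Lemma 1, and $TU(z)=\gamma\hat z/2$. So for every $z$ there are $j$ and $\theta$ with $\langle v_j,\operatorname{Re}U(e^{i\theta}z)\rangle=\gamma/2$. Lemma 1 gives $\gamma/2\le2\delta_k$. $\square$

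## 3. Applications: mirror descent and the oracle complexity of the class

The norm is Euclidean except where the cube is considered. Put
$$\mathcal N=\min_{k\ge0}\,(k+1)\Big(1+\frac{\delta_k^2R^2}{\varepsilon^2}\Big).\tag{5}$$

### 3.1. A prox-function that adapts to the cuts

The subspace in Theorem 1 is unknown to the method. We need a scheme that behaves like a cutting-plane method along $V$ and like mirror descent along $V^\perp$, with the two costs added. We combine the centre-of-gravity method [2], its version for log-concave measures [10], and the entropic barrier [11].

Let $Q$ be closed and convex, $x^0\in Q$ and $\rho>0$. Let $\Gamma$ be the Gaussian measure with mean $x^0$ and covariance $I/(16\rho^2)$. For a polyhedron $P$ with nonempty interior define
$$\Phi_P(\theta)=\ln\int_Pe^{\langle\theta,x\rangle}d\Gamma(x),\qquad d_P(x)=\sup_\theta\{\langle\theta,x\rangle-\Phi_P(\theta)\}.$$
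Then $d_P(x)\ge d_{\mathbb R^n}(x)=8\rho^2\|x-x^0\|^2$.

By the standard theory of exponential families, $d_P$ is differentiable and strictly convex on $\operatorname{int}P$, and is $+\infty$ elsewhere. For $\theta=\nabla d_P(z)$, the probability measure on $P$ proportional to $e^{\langle\theta,x\rangle}d\Gamma$ has barycentre $z$. Whenever $Q$ meets $\operatorname{int}P$, put
$$z(P)=\arg\min_{x\in Q}d_P(x).$$

We use two known facts.

- A halfspace whose boundary passes through the barycentre of a log-concave probability density has probability at most $1-1/e$ [12].
- For centred jointly Gaussian variables, $\Pr(|X_t|\le1\ \forall t)\ge\prod_t\Pr(|X_t|\le1)$ [13].

**Lemma 2.** *Let $a_0,\dots,a_{N-1}$ satisfy $\|a_t\|\le B$ and $\operatorname{dist}(a_t,V)\le\rho$, where $V$ is a subspace, $\dim V\le m$ and $m\ge1$. Put $\ell=\ln(1+B^2/\rho^2)$.*

*(i) If each $a_t$ has distance at least $4\rho$ from the span of its predecessors, then $N\le2m\ell$.*

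*(ii) Let $P_0=\mathbb R^n$, $z_t=z(P_t)$ and $P_{t+1}=P_t\cap\{x:\langle a_t,x-z_t\rangle\le0\}$. Suppose that $x_*\in Q$, $\|x_*-x^0\|\le R$ and $\langle a_t,z_t-x_*\rangle\ge1$ for all $t<N$. Then*
$$N\le54\rho^2R^2+4m\ell.$$

*Proof.* Let $A$ have rows $a_t$. The determinant of a positive definite matrix is at most the product of the determinants of its blocks on $V$ and $V^\perp$. Bounding each block through its trace, and using $\ln(1+xy)\le\ln(1+x)+y$, we get
$$\ln\det\Big(I+\frac{A^TA}{4\rho^2}\Big)\le m\ln\Big(1+\frac{NB^2}{4m\rho^2}\Big)+\frac N4\le m\ell+\frac N2.\tag{6}$$

(i) The left side of (6) is at least $\ln\det(AA^T/4\rho^2)\ge N\ln4$. The claim follows.

(ii) All $z_t$ are defined, since $x_*\in\operatorname{int}P_t$. Put $\theta_t=\nabla d_{P_t}(z_t)$. The first fact gives $\Phi_{P_{t+1}}(\theta_t)\le\Phi_{P_t}(\theta_t)-0.45$. Optimality of $z_t$ gives $\langle\theta_t,x-z_t\rangle\ge0$ on $Q$. Hence for $x\in Q$,
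$$d_{P_{t+1}}(x)\ge\langle\theta_t,x\rangle-\Phi_{P_{t+1}}(\theta_t)\ge d_{P_t}(z_t)+0.45.$$
Therefore $d_{P_N}(x_*)\ge0.45N$.

The symmetric set $E=\{u:\|Au\|_\infty\le1\}$ satisfies $x_*+E\subset P_N$. Let $\Gamma_0$ be $\Gamma$ shifted to have mean zero. Pairing $u$ with $-u$ gives, for every $\theta$,
$$\int_{x_*+E}e^{\langle\theta,x-x_*\rangle}d\Gamma\ge e^{-8\rho^2R^2}\,\Gamma_0(E).$$
Thus $d_{P_N}(x_*)\le8\rho^2R^2-\ln\Gamma_0(E)$.

Let $\Gamma'$ be the centred Gaussian measure with inverse covariance $16\rho^2I+4A^TA$. Under $\Gamma'$, each $\langle a_t,u\rangle$ has variance at most $1/4$. The second fact gives $\Gamma'(E)\ge0.954^N\ge e^{-0.05N}$. Moreover,
$$\Gamma_0(E)\ge\int_Ee^{-2\|Au\|^2}d\Gamma_0=\det\Big(I+\frac{A^TA}{4\rho^2}\Big)^{-1/2}\Gamma'(E).$$
With (6), we obtain $0.45N\le8\rho^2R^2+0.3N+m\ell/2$. $\square$

### 3.2. Quasiconvex problems with a functional constraint

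Consider the problem
$$f(x)\to\min_{x\in Q},\qquad g(x)\le0,\tag{7}$$
with a solution $x_*$ such that $\|x_*-x^0\|\le R$. Following [1], we assume that a subgradient of $f$ or $g$ can vanish only at a global minimizer of that functional. This is automatic for convex functionals. The switching rule below is also the one used in [1].

**Algorithm 1.** Set $\rho=\sqrt{L/\varepsilon}+2w_k/\varepsilon+1/R$ and $P=\mathbb R^n$. Repeat the following steps.

1. Put $z=z(P)$.
2. If $g(z)\le\varepsilon$, take $s\in\partial f(z)$ (a productive step). Otherwise take $s\in\partial g(z)$.
3. Replace $P$ by $P\cap\{x:\langle s,x-z\rangle\le0\}$.

Stop early if $s=0$ or $Q\cap\operatorname{int}P=\emptyset$. Return the productive point $\bar x$ with the least value of $f$.

**Theorem 2.** *Under these assumptions, let $f,g\in C_{L,\boldsymbol\delta}$ be quasiconvex, and let each have a subgradient of norm at most $M$ at $x_*$. With $k$ attaining the minimum in (5), Algorithm 1 gives $f(\bar x)\le f(x_*)+\varepsilon$ and $g(\bar x)\le\varepsilon$ after*
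$$O\Big(\frac{LR^2}\varepsilon+\mathcal N\ln\Big(2+\frac{(M+\delta_0)R}\varepsilon\Big)\Big)$$
*iterations.*

*Proof.* Let $\phi$ be locally Lipschitz and quasiconvex, with $\phi(x)<\phi(z)$. For $z'$ near $z$ and $0\le t\le1$,
$$\phi(z'+t(x-z))\le\max\{\phi(z'),\phi(z'+x-z)\}=\phi(z').$$
Hence $\langle s,x-z\rangle\le0$ for every $s\in\partial\phi(z)$.

Let $V$ be spanned by the subspaces of Theorem 1 for $f$ and $g$, together with the two chosen subgradients at $x_*$. Then $\dim V\le28(k+1)+2$. Put $B=\rho+2(M+\delta_0)/\varepsilon$. For $\phi\in\{f,g\}$, we have $\phi(x_*+u)\le\phi(x_*)+\varepsilon$ in two cases:

- $u\perp V$ and $\|u\|\le1/\rho$, by (4);
- $\|u\|\le1/B$, by (1).

Until a suitable point is found, the functional $\phi$ used in step 2 satisfies $\phi(z)>\phi(x_*)+\varepsilon$. So $s\ne0$, and $\langle s,x_*+u-z\rangle\le0$ for all the vectors $u$ above. This means that
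$$\mu:=\langle s,z-x_*\rangle\ge\max\{\operatorname{dist}(s,V)/\rho,\ \|s\|/B\}>0.$$
In particular, the algorithm does not stop early. The vectors $s/\mu$ define the same cuts as $s$ and satisfy the assumptions of Lemma 2(ii). It remains to note that
$$\rho^2R^2=O\big(1+LR^2/\varepsilon+(k+1)\delta_k^2R^2/\varepsilon^2\big),\qquad B/\rho\le1+2(M+\delta_0)R/\varepsilon.\qquad\square$$

Any number of further convex $M_g$-Lipschitz constraints, as in [1], adds $O(M_g^2R^2/\varepsilon^2)$ iterations. One adds $M_g/\varepsilon$ to $\rho$ and uses $a_t=s/\varepsilon$ for a subgradient $s$ of a constraint violated by more than $\varepsilon$.

### 3.3. Acceleration for convex problems

Now let $Q=\mathbb R^n$. We use the classical alternative behind acceleration: a large gradient gives descent, and a small one gives a good mirror step (see [14]). Directions that obstruct descent are collected greedily in a subspace $S$, in the spirit of [7].

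We may assume $L\ge\varepsilon/R^2$, since increasing $L$ to this value changes only constants below. Put
$$w=w_k+\varepsilon/R,\qquad\Lambda=\ln\big(2+(\delta_0R+LR^2)/\varepsilon\big).$$

**Algorithm 2 (one stage).** The input is a point $\bar x$ and a number $\Delta\ge\varepsilon$. Set
$$\alpha=\min\Big\{1,\sqrt{\frac\Delta{LR^2}}\Big\},\qquad\rho=\frac{32w}\Delta+8\sqrt{\frac{L\alpha}\Delta},\qquad P=\mathbb R^n,\qquad S=\{0\}.$$
At each iteration compute
$$z=z(P),\qquad y=(1-\alpha)\bar x+\alpha z,\qquad s\in\partial f(y),$$
$$r=P_{S^\perp}s,\qquad y^+=y-\frac r{16L},\qquad s^+\in\partial f(y^+).$$
Then perform the first applicable step.

- (a) If $\min\{f(y),f(y^+)\}\le f(\bar x)-\alpha\Delta/2$, replace $\bar x$ by the better of $y$ and $y^+$.
- (b) If $\|r\|>16w$ and $\langle s^+,r\rangle<\|r\|^2/2$, enlarge $S$ by the vector $s-s^+$.
- (c) Replace $P$ by $P\cap\{x:\langle s,x-z\rangle\le0\}$.

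**Theorem 3.** *Let $f\in C_{L,\boldsymbol\delta}$ be convex, with a global minimizer $x_*$ such that $\|x_*-x^0\|\le R$. With $k$ attaining the minimum in (5), successive stages of Algorithm 2 find an $\varepsilon$-solution in*
$$O\Big(\sqrt{LR^2/\varepsilon}+\mathcal N\Lambda^3\Big)$$
*oracle calls.*

*Proof.* Write $f_*=f(x_*)$, and suppose a stage starts with $f(\bar x)-f_*\le2\Delta$. The value $f(\bar x)$ never increases. We count the steps made while $f(\bar x)-f_*>\Delta$.

*Steps (a).* There are at most $2/\alpha+1$ of them.

*Steps (b).* Put $a=(s-s^+)/\|r\|$. Since $r\perp S$ and $\langle a,r\rangle>\|r\|/2$, we have $\operatorname{dist}(a,S)>1/2$. The difference $s-s^+$ is the sum of a vector of norm at most $\|r\|/16$ and an element of $K-K$. Hence, for the subspace $V$ of Theorem 1,
$$\operatorname{dist}(a,V)\le\frac18,\qquad\|a\|\le\frac1{16}\Big(1+\frac{\delta_0}w\Big).$$
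By Lemma 2(i), there are $O((k+1)\Lambda)$ such steps. This also bounds $\dim S$.

*Steps (c).* Put $\mu=\Delta+(f(y)-f(\bar x))/\alpha$. Since (a) does not apply, $\mu>\Delta/2$. By convexity,
$$\langle s,z-x_*\rangle=\frac{1-\alpha}\alpha\langle s,y-\bar x\rangle+\langle s,y-x_*\rangle\ge\frac{f(y)-f(\bar x)}\alpha+f(\bar x)-f_*\ge\mu.$$
Since neither (a) nor (b) applies, either $\|r\|\le16w$ or
$$\frac{\|r\|^2}{32L}\le\langle s^+,y-y^+\rangle\le f(y)-f(y^+)\le\alpha\mu.$$
In both cases $\operatorname{dist}(s/\mu,S)=\|r\|/\mu\le\rho$.

Applying (1) along the direction $-s$ gives $\|s\|\le\delta_0+\sqrt{2L(f(y)-f_*)}$. Also $f(y)-f_*\le\mu+2\Delta\le5\mu$. Therefore
$$\|s/\mu\|\le B:=2\delta_0/\Delta+\sqrt{20L/\Delta},\qquad B/\rho\le\delta_0/w+\alpha^{-1/2}.$$
Apply Lemma 2(ii) to the vectors $s/\mu$, with the final subspace $S$ in place of $V$. There are $O(\rho^2R^2+(k+1)\Lambda^2)$ steps (c).

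Altogether, a stage of prescribed length
$$O\Big(\sqrt{LR^2/\Delta}+w^2R^2/\Delta^2+(k+1)\Lambda^2\Big)$$
ends with $f(\bar x)-f_*\le\Delta$. By (1) at $x_*$, the initial gap is at most $\delta_0R+LR^2/2$. So $O(\Lambda)$ stages with $\Delta=2^j\varepsilon$, $j$ decreasing to $0$, suffice. Summing their lengths proves the theorem. $\square$

### 3.4. Adaptive mirror descent on the cube

Let the norm be $\|\cdot\|_\infty$ and $Q=[-R,R]^n$. Here no new method is needed. We use mirror descent with coordinatewise adaptive steps (AdaGrad [15]), started at $x^1=0$:
$$x^{t+1}_i=\operatorname{Proj}_{[-R,R]}\Big(x_i^t-\frac{\sqrt2R\,s_i^t}{\big(\sum_{j\le t}(s_i^j)^2\big)^{1/2}}\Big),\qquad s^t\in\partial h(x^t),$$
with $0/0=0$. For $\bar x^N=\frac1N\sum_{t\le N}x^t$, its standard estimate is
$$h(\bar x^N)-\min_Qh\le\frac{2\sqrt2R}N\sum_{i=1}^n\Big(\sum_{t=1}^N(s_i^t)^2\Big)^{1/2}.\tag{8}$$
We bound the right side through a Rademacher average. For this view of adaptive methods see [16].

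We need two results on a set $\mathcal A\subset[-1,1]^N$. Let $\mathsf C(t)$ be its covering number at radius $t$ in the norm $\|\cdot\|_2/\sqrt N$. Let $\operatorname{vc}(t)$ be the largest size of a set $I$ of coordinates admitting levels $r_j$ with the following property: for every $J\subset I$, some $y\in\mathcal A$ has $y_j\ge r_j+t$ on $J$ and $y_j\le r_j$ on $I\setminus J$.

Mendelson and Vershynin [17] proved that, with absolute constants $C,c>0$,
$$\ln\mathsf C(t)\le C\operatorname{vc}(ct)\ln(2/t),\qquad0<t<1.\tag{9}$$
Dudley's entropy bound, in the form given in [18], states that for independent random signs $\xi_j$ and $0<\eta<1$,
$$\frac1N\,\mathbb E\sup_{y\in\mathcal A}\sum_j\xi_jy_j\le4\eta+\frac{12}{\sqrt N}\int_\eta^1\sqrt{\ln\mathsf C(t)}\,dt.\tag{10}$$

**Theorem 4.** *Let $2/3<p<1$. Let $h$ be convex and $\delta$-Lipschitz, with jump profile (2), both in the maximum norm. Then for all $n$ and all $N\ge3$,*
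$$h(\bar x^N)-\min_Qh\le C_p\,\delta R\Big(\frac{\ln N}N\Big)^{1/p-1},$$
*where $C_p$ depends only on $p$.*

*Proof.* Put $\beta=p/(1-p)>2$ and $v_j=s^j-s^1\in K-K$. Let
$$\mathcal A=\{(\langle v_j,x\rangle/\delta)_{j\le N}:\ \|x\|_\infty\le1\}\subset[-1,1]^N.$$
Let $I$ be a set as in the definition of $\operatorname{vc}(t)$. Given coefficients $c_j$, subtract the points corresponding to $J=\{j:c_j\ge0\}$ and to its complement. This shows that
$$\Big\|\sum_{j\in I}c_jv_j\Big\|_1\ge\frac{\delta t}2\sum_{j\in I}|c_j|.$$
If $|I|\ge7(k+1)$, Corollary 1 gives $t\le8(k+1)^{-1/\beta}$. Hence $\operatorname{vc}(t)\le7(8/t)^\beta+7$.

Apply (9) and (10) with $\eta=(\ln N/N)^{1/\beta}$. With constants depending only on $p$,
$$\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_1\le C_p'\,\delta N\Big(\eta+\eta^{1-\beta/2}\sqrt{\frac{\ln N}N}\Big)=2C_p'\,\delta N\eta.$$
By the triangle and Khintchine inequalities, the sum over $i$ in (8) is at most
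$$\sqrt N\,\|s^1\|_1+\sqrt2\,\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_1.$$
Since $\|s^1\|_1\le\delta$ and $N^{-1/2}\le\eta$, the theorem follows. $\square$

### 3.5. Optimality

The hard instances are the classical ones of [2], with the sign-guessing argument of [19]. What must be checked is their jump profile.

**Theorem 5.** *For every $\boldsymbol\delta$, $R$ and $\varepsilon$ there are a dimension, a family of convex functionals with Euclidean jump profile $\boldsymbol\delta$, and a subgradient oracle with the following properties. Each functional has a global minimizer of norm at most $R$. Any randomized method that finds an $\varepsilon$-solution for each of them with probability at least $1/2$ needs at least $\mathcal N/68-2$ calls in the worst case.*

*Proof.* We may assume $n=\lfloor\mathcal N/17\rfloor\ge1$. Put $G=2\varepsilon\sqrt n/R$ and
$$h_\xi(x)=\max\{-2\varepsilon,\ G\xi_1x_1,\dots,G\xi_nx_n\},\qquad\xi\in\{\pm1\}^n.\tag{11}$$
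The minimum $-2\varepsilon$ is attained at $-R\xi/\sqrt n$. For $k<n$, definition (5) gives
$$(k+1)\delta_k^2R^2/\varepsilon^2\ge\mathcal N-n\ge16n,$$
that is, $\delta_k\ge2G/\sqrt{k+1}$. By Example 2, $h_\xi$ has jump profile $\boldsymbol\delta$.

Choose $\xi$ uniformly at random. At a query $x$, the oracle inspects the coordinates in order of decreasing $|x_i|$, breaking ties by index. It stops at the first $i$ with $\xi_ix_i\ge0$. This index attains the maximum in (11), and the oracle returns $G\xi_ie_i$. If there is no such index, all signs have been inspected, and it returns any subgradient.

The answer depends only on the inspected signs. Each newly inspected sign stops the scan with probability at least $1/2$, so a query inspects at most two new signs in expectation.

Regard the output as one more query. An $\varepsilon$-solution has $\xi_ix_i<0$ for all $i$, so its scan inspects every sign. By Markov's inequality, a method with $T$ calls succeeds with probability at most $2(T+1)/n$. Hence $T\ge n/4-1$. $\square$

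Smooth convex functionals also belong to $C_{L,\boldsymbol\delta}$. In high dimension, deterministic methods need $\Omega(\sqrt{LR^2/\varepsilon})$ calls for them [2]. So Theorem 3 is optimal up to the factor $\Lambda^3$ and an additive constant, for every jump profile.

**Corollary 2.** *Consider convex $\delta$-Lipschitz functionals with $p$-summable jumps with constant $\delta$, and let $D=\delta R/\varepsilon\to\infty$. Up to powers of $\ln D$ and constants depending on $p$, the dimension-free oracle complexity, deterministic or randomized, is:*

1. *$D^{\min\{2,\ p/(1-p)\}}$ on the Euclidean ball of radius $R$, for $0<p\le1$;*
2. *$D^{p/(1-p)}$ on the cube $[-R,R]^n$ with the maximum norm, for $2/3<p<1$.*

*Proof.* For the profile (2),
$$\mathcal N=\min_{j\ge1}\big(j+D^2j^{3-2/p}\big).$$
This equals $1+D^2$ for $p\ge2/3$, and has order $D^{p/(1-p)}$ for $p<2/3$. Theorem 2 with $L=0$ and $g=0$, and Theorem 4, give the upper bounds.

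For the lower bounds we use (11), which requires $n/4-1$ calls, and choose $n$ anew.

In the Euclidean case take $G=2\varepsilon\sqrt n/R$. There are at most $n$ jumps on a line, and by Example 2 the $j$-th largest satisfies
$$c_j\le\frac2j\sum_{i>\lfloor j/2\rfloor}c_i\le6Gj^{-3/2}.$$
So $(\sum c_j^p)^{1/p}\le C_pG\,n^{\max\{0,\,1/p-3/2\}}$, with an extra factor $\ln^{3/2}(2n)$ when $p=2/3$. Both this bound and $G$ are at most $\delta$ for some $n$ of the stated order.

On the cube take $G=2\varepsilon/R$, so that the minimum is attained at $-R\xi$. There are at most $n$ jumps on a line, with sum at most $2G$. Hölder's inequality gives $(\sum c_j^p)^{1/p}\le2Gn^{1/p-1}$, and $n=\lfloor(D/4)^{p/(1-p)}\rfloor$ is admissible. $\square$

These results lead to two conclusions. First, the behaviour of the nonsmooth part along lines determines the complexity of the convex class, and the suggestion of [1] is correct when the jumps decay quickly enough. For the profile $\delta_k=2^{-k}\delta$ of the example in [1], we have $\mathcal N=O(\ln(2+D))$. Infinitely many kinks then add only a polylogarithmic term to the accelerated smooth rate.

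Second, there is a precise limit to this effect. In Euclidean space, $p$-summability of the jumps improves the exponent $2$ exactly when $p<2/3$.

We have not determined the optimal exponent on the cube for $p<2/3$, or when jumps are measured by diameters of subdifferentials. Functionals without a decomposition $f_0+h$ are also not covered.
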